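# Self-Cooling in Distributed Actor-Critic Algorithms and the Splitting of Mobile Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mobile agents communicate only when their policies bring them close, and in an actor-critic method these policies are being learned. We ask whether learning can disconnect the network. For Gibbs policies on a finite grid, symmetric averaging weights, and any critic with bounded output, we show that the policy parameters grow at most like $\ln T_k$, where $T_k$ is the sum of the actor stepsizes. In particular, the stepsize $1/k$ always yields consensus. For well-separated targets whose signals are static, radial, of bounded support, and flattest at the peak, we find the exact condition for splitting. Each target has a shape constant $H$, and we call it a trap if $\sum_kT_k^{-H}<\infty$. With at most one trap, every two agents meet infinitely often. With two traps, agents that use a $TD(\lambda)$ critic and start from a common, sufficiently large parameter vector split into permanent teams with positive probability. For targets of equal shape and stepsizes $k^{-p}$, the threshold between consensus and splitting is $p=1-1/H$.**

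***Index Terms*—Actor-critic methods, consensus, sensor networks, Gibbs policies, simulated annealing.**

## I. Introduction

We study mobile agents that learn a control policy while they move and average their policy parameters with those of nearby agents. This is the *Distributed Actor-Critic (D-AC)* algorithm of Pennesi and Paschalidis [1], which builds on [2]. Its convergence proof assumes that communication links recur at bounded intervals, and that a reference state is reached with a probability bounded below uniformly in the parameter vector $\boldsymbol\theta$.

In the sensor network application of [1], the designer controls neither property. The agents follow Gibbs policies, so a large weight on one target makes that target nearly absorbing. Learning increases such weights, and the agents may settle at different targets and stop meeting. The teams in the experiments of [1] are set up by hand. We ask when the algorithm forms teams by itself.

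Our main contribution is to answer this question by treating $\boldsymbol\theta$ as an inverse temperature whose schedule the algorithm generates. Let $T_k$ be the accumulated actor stepsize. For arbitrary signals, symmetric averaging weights, and any bounded critic, we prove that $\|\boldsymbol\theta_k\|=O(\ln T_k)$. This gives consensus for rapidly decaying stepsizes, with no assumption on meeting times or on the size of the iterates.

For separated targets with static radial signals we obtain the exact condition. The actor slows down when *one* step away from a target becomes unlikely, at a rate of order $1/T_k$. Escaping takes *several* unlikely steps and has a rate of order $T_k^{-H}$. The network can split if and only if these escape rates are summable at two targets. We prove the "only if" part for every bounded critic and initial condition. We prove the "if" part for the $TD(\lambda)$ critic of [1] and large initial parameters.

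Later distributed actor-critic methods, e.g., [3], [4], also take connectivity as a hypothesis. In [5] and [6] the links may depend on the iterates. However, [5] assumes bounded iterates, and [6] assumes link probabilities that decay at most polynomially with the disagreement. Neither assumption is available here. Contact times of mobile learners are studied in [7]. The conflict between uniform exploration assumptions and convergence to a deterministic policy is noted in [8].

Our criterion has the form of Hajek's condition for simulated annealing [9]. There, and in Boltzmann exploration [10], the temperature is set by the designer. That stepsizes can decide whether a learner locks in is known for the two-armed bandit algorithm [11]. Logarithmic growth of softmax parameters is familiar from exact policy gradient methods [12]. Softmax gradient bandits sample every arm infinitely often for every constant stepsize [13], whereas we find that exploration can stop in a continuing task, even with vanishing stepsizes. To our knowledge, neither the growth bound for arbitrary features and critics nor the splitting criterion has appeared before.

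Sec. II describes the algorithm. Sec. III treats general signals. Sec. IV establishes the splitting criterion, and Sec. V concludes.

*Notational Conventions:* Vectors are boldface columns, prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|_1$ is the $\ell_1$ norm. The letters $c$ and $C$ denote positive deterministic constants that may change from line to line.

## II. Preliminaries

The mission space $\mathscr X$ is a finite connected subset of the grid $\mathbb Z^2$. Let $\mathscr N(\mathbf x)$ consist of $\mathbf x$ and its at most four neighbors in $\mathscr X$. Each location $\mathbf y$ carries a signal vector $\mathbf s(\mathbf y)\in\mathbb R^n$. An agent at $\mathbf x$ moves to $\mathbf y\in\mathscr N(\mathbf x)$ with probability

$$\mu_{\boldsymbol\theta}(\mathbf y|\mathbf x)=\frac{\exp(\boldsymbol\theta'\mathbf s(\mathbf y))}{\sum_{\mathbf w\in\mathscr N(\mathbf x)}\exp(\boldsymbol\theta'\mathbf s(\mathbf w))}.$$

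The gradient of $\ln\mu_{\boldsymbol\theta}(\mathbf y|\mathbf x)$ is the bounded function

$$\boldsymbol\psi_{\boldsymbol\theta}(\mathbf x,\mathbf y)=\sum_{\mathbf w\in\mathscr N(\mathbf x)}\mu_{\boldsymbol\theta}(\mathbf w|\mathbf x)\,(\mathbf s(\mathbf y)-\mathbf s(\mathbf w)).\tag{1}$$

There are $N$ agents, with deterministic initial conditions. At time $k$, agent $i$ has position $\mathbf X_k^i$ and parameter $\boldsymbol\theta_k^i$. Given the history $\mathscr F_k$, the agents draw their moves $W_k^i=(\mathbf X_k^i,\mathbf X_{k+1}^i)$ independently, each from its own policy. Two agents *meet* at time $k$ if they are within the communication radius $\delta\ge0$. With $\boldsymbol\psi_k^i=\boldsymbol\psi_{\boldsymbol\theta_k^i}(W_k^i)$, the actor update is

$$\boldsymbol\theta_{k+1}^i=\sum_{j=1}^Na_k^{ij}\boldsymbol\theta_k^j+\beta_kq_k^i\boldsymbol\psi_k^i,\tag{2}$$

where the $\mathscr F_{k+1}$-measurable scalar $q_k^i$ is the output of the critic.

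**Assumption A**

(a) *The matrix $(a_k^{ij})$ is $\mathscr F_k$-measurable, symmetric, and stochastic. For some $a_0>0$, we have $a_k^{ij}\ge a_0$ if $i=j$ or the two agents meet at time $k$, and $a_k^{ij}=0$ otherwise.*

(b) *The stepsizes $\beta_k>0$ are deterministic and nonincreasing, with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$.*

(c) *$|q_k^i|\le C$ for all $i$ and $k$.*

For example, one may give weight $1/N$ to every other agent in range. We set

$$T_k=1+\sum_{t<k}\beta_t.$$

Both critics of [1] satisfy part (c), since their output is normalized. In Sec. IV we use the $TD(\lambda)$ critic. Let $R(W)$ be the reward of a move $W$, and let $\boldsymbol\phi_{\boldsymbol\theta}(\mathbf x,\mathbf y)=(\boldsymbol\psi_{\boldsymbol\theta}(\mathbf x,\mathbf y),1\{\mathbf x\ne\mathbf 0\})$. We omit the agent's index and shift the time index of the moves by one relative to [1]:

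$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k(R(W_k)-\alpha_k),\\
d_k&=R(W_{k-1})-\alpha_k+\mathbf r_k'\big(\boldsymbol\phi_{\boldsymbol\theta_k}(W_k)-\boldsymbol\phi_{\boldsymbol\theta_k}(W_{k-1})\big),\\
\mathbf r_{k+1}&=\mathbf r_k+\gamma_kd_k\mathbf Z_k,\qquad \mathbf Z_{k+1}=\lambda\mathbf Z_k+\boldsymbol\phi_{\boldsymbol\theta_k}(W_k),\\
q_k&=\Gamma(\mathbf r_k)\,\mathbf r_k'\boldsymbol\phi_{\boldsymbol\theta_k}(W_k).
\end{aligned}\tag{3}$$

**Assumption B** *Every agent uses (3) with $0\le\lambda<1$. The function $\Gamma$ is positive and continuous, and $\|\mathbf r\|\Gamma(\mathbf r)$ is bounded. The stepsizes $\gamma_k\in(0,1]$ are deterministic and nonincreasing, with $\sum_k\gamma_k^2<\infty$ and $\beta_k/\gamma_k\to0$.*

We use two classical results. By Lévy's Borel–Cantelli lemma, adapted events occur infinitely often w.p.1 on the set where their conditional probabilities have an infinite sum. By the Robbins–Siegmund theorem [14], if nonnegative adapted sequences satisfy $\mathbf E[S_{j+1}|\mathscr F_j]\le S_j-U_j+\chi_j$ and $\sum_j\chi_j<\infty$ w.p.1, then $S_j$ converges and $\sum_jU_j<\infty$ w.p.1.

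## III. The D-AC Method as a Cooling Schedule

### A. Growth of the parameters

Let $\mathscr D$ be the finite set of differences $\mathbf s(\mathbf y)-\mathbf s(\mathbf w)$ with $\mathbf y$ and $\mathbf w$ in a common set $\mathscr N(\mathbf x)$. By (1), the actor moves along these directions. We call a seminorm $V$ and a number $\Delta>0$ *admissible* if the map $t\mapsto V(\boldsymbol\theta+t\mathbf d)$ is constant near $t=0$ whenever $\mathbf d\in\mathscr D$ and $|\boldsymbol\theta'\mathbf d|<\Delta V(\boldsymbol\theta)$. Thus, $V$ can change only along directions that the policy rarely samples.

**Lemma III.1 (Cooling Law)** *Under Assumption A, if $(V,\Delta)$ is admissible, then $M_k=\max_i\exp(\Delta V(\boldsymbol\theta_k^i))$ satisfies $\sup_kM_k/T_k<\infty$ w.p.1.*

*Proof:* Put $t=\beta_kq_k^i/a_k^{ii}$, so that $|t|\le C\beta_k$, and put $\mathbf d_{\mathbf w}=\mathbf s(\mathbf X_{k+1}^i)-\mathbf s(\mathbf w)$. Write $\mu(\cdot)$ for the law of the next position of agent $i$. By (1) and (2), $\boldsymbol\theta_{k+1}^i$ is a convex combination of the $\boldsymbol\theta_k^j$, $j\ne i$, and of the points $\boldsymbol\theta_k^i+t\mathbf d_{\mathbf w}$. The latter have weights $a_k^{ii}\mu(\mathbf w)$.

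For a sufficiently large constant $C_0$, admissibility gives $V(\boldsymbol\theta+t\mathbf d)=V(\boldsymbol\theta)$ whenever $|\boldsymbol\theta'\mathbf d|<\Delta V(\boldsymbol\theta)-C_0$. In all cases $V$ changes by at most $C\beta_k$. Since $e^{\Delta V}$ is convex, $M_{k+1}\le M_k+\xi_k$, where

$$\xi_k=C\beta_k\sum_ie^{\Delta V(\boldsymbol\theta_k^i)}\sum_{\mathbf w}\mu(\mathbf w)\,1\{|\mathbf d_{\mathbf w}'\boldsymbol\theta_k^i|\ge\Delta V(\boldsymbol\theta_k^i)-C_0\}.$$

A Gibbs policy satisfies $\mu(\mathbf y)\mu(\mathbf w)\le\exp(-|\boldsymbol\theta'(\mathbf s(\mathbf y)-\mathbf s(\mathbf w))|)$. Hence $\mathbf E[\xi_k|\mathscr F_k]\le C\beta_k$, and so $\mathbf E[M_k]\le CT_k$. Also $\xi_k\le C\beta_kM_k$, which gives $\mathbf E[\xi_k^2]\le C\beta_k^2T_k$. The martingale series $\sum_k(\xi_k-\mathbf E[\xi_k|\mathscr F_k])/T_{k+1}$ is therefore bounded in $L^2$ and converges. Kronecker's lemma yields $\sum_{t<k}\xi_t\le CT_k+o(T_k)$ w.p.1. ■

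The next construction is in the spirit of the boundedness theorems for the perceptron [15] and for successive projections [16]. We need a norm because its convexity lets the bound survive averaging.

**Lemma III.2** *For every finite $\mathscr D$ there is an admissible pair $(V,\Delta)$ with $V(\boldsymbol\theta)\ge\|\boldsymbol\theta\|$.*

*Proof:* Let $\mathscr L$ consist of $\mathbb R^n$ and all intersections of the subspaces $\mathbf d^\perp$, $\mathbf d\in\mathscr D$. Seminorms with the same kernel are equivalent, so there is a $K\ge1$ with

$$\operatorname{dist}(\boldsymbol\theta,L\cap\mathbf d^\perp)^2\le K\big(\operatorname{dist}(\boldsymbol\theta,L)^2+(\boldsymbol\theta'\mathbf d)^2\big),\qquad L\in\mathscr L,\ \mathbf d\in\mathscr D.$$

Set $b_n=0$ and $b_{j-1}=(2K+1)(b_j+\omega)$, with $\omega>0$ so small that $b_0\le1/2$. With $\mathbf P_L$ the orthogonal projection onto $L$, define

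$$V(\boldsymbol\theta)^2=\max_{L\in\mathscr L}\frac{\|\mathbf P_L\boldsymbol\theta\|^2}{1-b_{\dim L}}.$$

This is a norm, and $\|\boldsymbol\theta\|\le V(\boldsymbol\theta)\le\sqrt2\|\boldsymbol\theta\|$.

Let $\|\boldsymbol\theta\|=1$ and $(\boldsymbol\theta'\mathbf d)^2\le\omega$, and let $L$ be a maximizer, of dimension $j$. Comparison with $\mathbb R^n$ shows that $\operatorname{dist}(\boldsymbol\theta,L)^2\le b_j$. If $L\not\subset\mathbf d^\perp$, then $L\cap\mathbf d^\perp$ has dimension $j-1$ and attains a value of at least

$$\frac{1-K(b_j+\omega)}{1-b_{j-1}}>\frac1{1-b_j}\ge V(\boldsymbol\theta)^2,$$

which is impossible. So all maximizers lie in $\mathbf d^\perp$. By continuity this remains true near $\boldsymbol\theta$, and $V$ is locally constant along $\mathbf d$. We can take $\Delta=\sqrt{\omega/2}$. ■

### B. Consensus

Let $\bar{\boldsymbol\theta}_k$ be the mean of the agents' parameters, and let $S_k=\sum_i\|\boldsymbol\theta_k^i-\bar{\boldsymbol\theta}_k\|^2$. Let $e_k$ be the largest value of $\|\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\|$ over the pairs that meet at time $k$, or zero if there are none. The averaging step moves each parameter by at most $e_k$. As in [17], it reduces $S_k$ by

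$$\sum_{i<j}\Big(\sum_ha_k^{ih}a_k^{hj}\Big)\|\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\|^2\ge a_0^2e_k^2.$$

Put $\ell=|\mathscr X|$, and call $\{k,\dots,k+\ell-1\}$ the *window* at $k$. Let $G_k$ and $U_k$ be the sums of $e_t$ and of $\sum_i\|\boldsymbol\psi_t^i\|$, respectively, over this window. Throughout the window $\sqrt{S_t}\le\sqrt{S_k}+C\beta_k$. Consequently,

$$S_{k+\ell}\le S_k-cG_k^2+C\beta_k\sqrt{S_k}\,U_k+C\beta_k^2.\tag{4}$$

Every agent $i$ has a *farthest partner* $j$, for which $\|\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\|^2\ge S_k/N$. If these two meet in the window, then $\|\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\|\le2G_k+C\beta_k$, and so

$$G_k^2\ge cS_k-C\beta_k^2.\tag{5}$$

**Theorem III.3 (General Signals)** *There are constants $\kappa$ and $H_0$, depending only on $\mathscr X$ and $\mathbf s$, such that under Assumption A the following hold w.p.1.*

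(a) *$\|\boldsymbol\theta_k^i\|\le\kappa\ln T_k+O(1)$ for all $i$.*

(b) *If $\sum_kT_k^{-H_0}=\infty$, then every agent visits every location infinitely often, and every two agents meet infinitely often.*

(c) *If $\sum_k\beta_k^2T_k^{H_0}<\infty$, then $\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\to\mathbf 0$ for all $i,j$.*

*Proof:* Part (a) follows from the two lemmas, with $\kappa=1/\Delta$.

Let $D=\max_{\mathbf d\in\mathscr D}\|\mathbf d\|$. In the window at $k$, every feasible move has probability at least $cM_k^{-D/\Delta}$. Any two agents can be brought to a given location within the window by prescribing at most $2\ell$ moves. This has conditional probability at least $cM_k^{-H_0}$, where $H_0=2\ell D/\Delta$. Since $M_k=O(T_k)$ and $T_k$ is monotone, Lévy's lemma along the multiples of $\ell$ proves (b).

For (c), use (4), (5), the bound $U_k\le C$, and Young's inequality to obtain

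$$\mathbf E[S_{k+\ell}|\mathscr F_k]\le S_k-cM_k^{-H_0}S_k+C\beta_k^2M_k^{H_0}.$$

The last term is summable w.p.1. The Cauchy–Schwarz inequality and $\sum_k\beta_k=\infty$ give $\sum_kT_k^{-H_0}=\infty$. By the Robbins–Siegmund theorem, $S_k\to0$ along the multiples of $\ell$, and hence along all times. ■

The stepsize $\beta_k=1/(k+1)$ satisfies both conditions for every $H_0$. The theorem covers the overlapping Gaussian signals and the homing term of [1]. Its proof uses only the finiteness of $\mathscr D$, so the signals may also depend on current capacities and rewards, provided these take finitely many values.

## IV. Spontaneous Teams in a Mobile Sensor Network

We now consider a reward collection problem with $n$ fixed targets $\mathbf m_1,\dots,\mathbf m_n$ and one policy parameter per target. Rewards are not depleted, and there is no capacity limit.

**Assumption C**

(a) *The $l$th signal is $s_l(\mathbf y)=g_l(|\mathbf y-\mathbf m_l|_1)$. For an integer $\rho_l\ge1$, we have $g_l(z)=0$ when $z\ge\rho_l$, and*

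$$g_l(z)-g_l(z+1)\ge\Delta_l:=g_l(0)-g_l(1)>0,\qquad0\le z<\rho_l.$$

(b) *$\mathscr X$ contains all grid points within $\ell_1$ distance $\rho_l+1$ of $\mathbf m_l$. Those within distance $\rho_l$ form the zone of target $l$. The locations in no zone, called free, form a connected set that contains $\mathbf 0$.*

(c) *$\delta\ge2\rho_l+1$ for all $l$, and different zones are more than $\delta$ apart.*

(d) *A move that ends at $\mathbf m_l$ earns $R_l>0$. All other moves earn zero.*

In zone $l$ the policy depends only on $\theta_l$, and only the $l$th coordinate of $\boldsymbol\psi$ is nonzero. At a free location the policy is uniform. Define the *shape constant*

$$H_l=\frac{2g_l(0)}{g_l(0)-g_l(1)}\ge2.$$

We call target $l$ a *trap* if $\sum_kT_k^{-H_l}<\infty$.

### A. The splitting criterion

**Theorem IV.1 (Cohesion)** *Under Assumptions A and C, from every initial condition, the following hold w.p.1.*

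(a) *No agent remains forever in the zone of a target that is not a trap.*

(b) *If there is at most one trap, then every two agents meet infinitely often.*

(c) *Let $H=\max_lH_l$ and $\beta_k=\beta_0(k+1)^{-p}$ with $1-1/H<p\le1$. Then $\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\to\mathbf 0$ for all $i,j$.*

**Theorem IV.2 (Splitting)** *Let Assumptions A–C hold. Fix the initial positions and critic variables, and let all agents start from the same parameter vector, whose coordinates are all at least $\theta_{\min}$.*

(a) *Assign to each agent $i$ a trap $l(i)$. If $\theta_{\min}$ is large enough, then with positive probability every agent $i$ eventually remains in zone $l(i)$,*

$$\theta_{k,l(i)}^i=\frac{\ln T_k}{\Delta_{l(i)}}+O(1),$$

*and the other coordinates of $\boldsymbol\theta_k^i$ converge. Agents assigned to different traps then meet only finitely often, and $\|\boldsymbol\theta_k^i-\boldsymbol\theta_k^j\|\to\infty$ for such agents.*

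(b) *If all targets are traps, then the probability that every agent remains forever in the first zone it enters tends to one as $\theta_{\min}\to\infty$.*

Thus, for $N\ge2$ and the critic (3), two agents can stop meeting exactly when there are at least two traps.

Suppose there are at least two targets, all with shape constant $H$, and let $\beta_k=\beta_0(k+1)^{-p}$ with $1/2<p\le1$. Then consensus is certain for $p>1-1/H$, and splitting is possible for $p<1-1/H$. At the threshold the agents still meet infinitely often.

A signal that decreases linearly to zero over $\rho$ cells has $H=2\rho$. Hence $p=1$ is the only exponent that is safe in every mission space. A Gaussian profile with standard deviation 2, cut off at $\rho=4$, has $H\approx17$ and a threshold of about $0.94$. The criterion involves neither the rewards nor the strength of the signals, so the poorest target can hold a team forever.

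### B. Proof of Theorem IV.1

Every nonzero $\mathbf d\in\mathscr D$ is parallel to a coordinate axis $l$ and has length at least $\Delta_l$. So $V(\boldsymbol\theta)=|\theta_l|$ and $\Delta_l$ are admissible, and Lemma III.1 gives

$$M_k:=\max_{i,l}\exp(\Delta_l|\theta_{k,l}^i|)=O(T_k)\quad\text{w.p.1}.$$

Consider an agent at distance $z\le\rho_l$ from $\mathbf m_l$. We set $g_l(-1)=g_l(0)$ and $\theta^+=\max(\theta,0)$. A given outward step has probability at least

$$\tfrac15\exp\big(-\theta_l^+[g_l(z-1)-g_l(z+1)]\big).$$

The brackets for $z=0,\dots,\rho_l$ sum to $2g_l(0)=H_l\Delta_l$. Hence, as long as $\theta_l\le\vartheta$ with $\vartheta\ge0$, the agent walks straight out of the zone with probability at least $c\exp(-H_l\Delta_l\vartheta)$. In the window at $k$ we may take $\vartheta=\Delta_l^{-1}\ln M_k+C$. Lévy's lemma proves (a).

To make two agents meet, call one the *traveler* and the other the *host*. The traveler leaves its zone, if it is in one. It then walks through free locations to the host, or to a free location adjacent to the host's zone. A free host stays where it is. A host in a zone makes a move that keeps it in the zone, and such a move of probability at least $1/5$ exists for every parameter value. By Assumption C(c), the two meet within the window. Every prescribed move other than the traveler's exit moves has probability at least $1/5$.

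If there is at most one trap, then two agents either share a zone, and so meet, or one of them is outside the trap's zone and can be the traveler. The conditional probability of a meeting is then at least $cM_k^{-H^*}$, where $H^*$ is the largest shape constant of a target that is not a trap (zero if there is none). Lévy's lemma proves (b).

For (c), we use the fact that a strongly confined agent also learns slowly. Let $\varepsilon^i=\exp(-\Delta_l(\theta_{k,l}^i)^+)$ if agent $i$ is in zone $l$ at time $k$, and $\varepsilon^i=1$ if it is free. Let $\varepsilon=\max_i\varepsilon^i$, so that $\varepsilon\ge1/M_k$. Probabilities and expectations below are conditional on $\mathscr F_k$.

Take a maximizing agent as the traveler and its farthest partner as the host. Until the partial sums of $e_t$ in the window exceed one, all parameters stay within $C$ of their values at time $k$. Hence, with probability at least $c\varepsilon^H$, either $G_k>1$ or the two agents meet. By (5),

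$$\mathbf E[G_k^2]\ge c\,\varepsilon^H\min(1,S_k)+c\,\mathbf P[G_k>1]-C\beta_k^2.\tag{6}$$

Call a move in a zone *greedy* if it approaches the target or stays at it. If $\theta_l\ge0$, then a nongreedy move has probability at most $4e^{-\Delta_l\theta_l}$, and a greedy move has $\|\boldsymbol\psi\|\le Ce^{-\Delta_l\theta_l}$ and remains in the zone. If $\varepsilon$ is below a suitable constant, these bounds apply to all agents until the partial sums of $e_t$ exceed one or a nongreedy move occurs. Therefore

$$\mathbf E[U_k]\le C\varepsilon+C\,\mathbf P[G_k>1].\tag{7}$$

For larger $\varepsilon$, (7) is trivial.

Insert (6) and (7) into (4). We have $\sqrt{S_k}\le C(1+\ln M_k)$. Since $(1-p)H<1$, it follows that $\beta_kM_k^{H-1}\sqrt{S_k}\to0$ w.p.1. For all large $k$, the terms containing $\mathbf P[G_k>1]$ thus have a nonpositive sum. If $S_k>1$, the term $C\beta_k\varepsilon\sqrt{S_k}$ is eventually at most half of $c\varepsilon^H$. If $S_k\le1$, it is at most $\frac c2\varepsilon^HS_k+C\beta_k^2\varepsilon^{2-H}$. We obtain

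$$\mathbf E[S_{k+\ell}]\le S_k-cM_k^{-H}\min(1,S_k)+C\beta_k^2M_k^{H-2}+\chi_k,$$

where $\chi_k\ge0$ is adapted and eventually zero w.p.1. The inequality $(1-p)H<1$ also gives $\sum_k\beta_k^2T_k^{H-2}<\infty$ and $\sum_kT_k^{-H}=\infty$. The Robbins–Siegmund theorem yields $S_k\to0$. ■

### C. Proof of Theorem IV.2

The convergence results for the critic in [2] do not apply here, because the features $\boldsymbol\psi$ degenerate and a trapped agent never returns to $\mathbf 0$. We analyze (3) directly. A *team* is the set of agents in one zone.

**Lemma IV.3 (Capture)** *Let Assumptions A–C hold. For all $K,\eta>0$ there is a $\zeta>0$ with the following property. Suppose that at a time $k_1\ge1/\zeta$ every agent $i$ has just stayed at a trap $l=l(i)$, and that*

$$\|\mathbf r^i\|+\|\mathbf Z^i\|\le K,\qquad|\alpha^i-R_l|+|Z_l^i|\le\zeta,\qquad e^{\Delta_l\theta_l^i}\ge T_{k_1}/\zeta.$$

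*Suppose also that $|\theta_l^i-\theta_l^j|\le K$ for teammates. Then, with conditional probability at least $1-\eta$, no agent ever leaves its zone and $\inf_ke^{\Delta_l\theta_{k,l}^i}/T_k>0$ for every agent.*

*Proof:* Constants may depend on $K$ but not on $\zeta$. We write $o(1)$ for quantities that tend to zero uniformly as $\zeta\to0$.

Fix a team and one of its agents, and drop the indices $i$ and $l$. Thus $\theta_k$, $r_k$, $Z_k$, and $\psi_k$ denote $l$th coordinates. Let $y_k$ be the team's mean of $\theta_k$, let $\varepsilon_k=e^{-\Delta y_k}$, and let $r^*=R/\Delta$. Let $\tau$ be the first time at which, in any team, an agent is outside its zone, or $y_k<y_{k_1}-2$, or $|r_k|>K+2r^*+1$.

Before $\tau$, teammates always meet and different teams never do. Averaging thus preserves $y_k$, and the spread $\sigma_k$ of $\theta_k$ within the team satisfies $\sigma_{k+1}\le(1-a_0)\sigma_k+C\beta_k$. Hence $\sigma_k\le C$ and $\sum_{k<\tau}\gamma_k\sigma_k\le C$. In particular, $e^{-\Delta\theta_k}$ is within a constant factor of $\varepsilon_k$, and $\varepsilon_k=o(1)$.

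*Step 1: Counting nongreedy moves.* Let $\nu_k$ be the indicator that $W_k$ is not greedy, with $\nu_k=0$ for $k<k_1$. Let $\pi_k=\mathbf E[\nu_k|\mathscr F_k]$ and

$$\bar\nu_k=\sum_{t<k}\Big(\frac{1+\lambda}2\Big)^{k-t}\nu_t.$$

We have $\pi_k\le C\varepsilon_k$ everywhere in the zone, and $\pi_k\ge c\varepsilon_k$ at the target. Since $\rho$ greedy moves lead to the target, $\bar\nu_k\ge c$ whenever the agent is elsewhere.

Consider, for all agents and teams, the martingales stopped at $\tau$ with increments

$$\gamma_k(\nu_k-\pi_k),\qquad\beta_k(\nu_k-\pi_k),\qquad\gamma_k\bar\nu_k(\nu_k-\pi_k),\qquad y_{k+1}-\mathbf E[y_{k+1}|\mathscr F_k].$$

Their total variances are at most $C\sum_{k\ge k_1}\gamma_k^2=o(1)$. By Doob's inequality, they all remain $o(1)$ on an event $\mathscr E$ of probability $1-o(1)$. Steps 1–4 take place on $\mathscr E$.

For an interval $J\subset[k_1,\tau)$, put $\Lambda(J)=\sum_J\gamma_k\varepsilon_k$. Exchanging the order of summation gives $\sum_J\gamma_k\bar\nu_k\le C\sum_J\gamma_k\nu_k+o(1)$. We obtain, in this order,

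$$\begin{aligned}
\textstyle\sum_J\gamma_k(\nu_k+\bar\nu_k)&\le C\Lambda(J)+o(1),\\
\textstyle\sum_J\gamma_k\nu_k\bar\nu_k&\le o(1)(1+\Lambda(J)),\\
\textstyle\sum_J\gamma_k\nu_k&\ge c\Lambda(J)-o(1).
\end{aligned}\tag{8}$$

The last bound uses $\pi_k\ge c\varepsilon_k(1-C\bar\nu_k)$. Since $\gamma_k$ is monotone and $\gamma_{k_1}=o(1)$, shifting the index of the bounded factors by a fixed amount changes these sums by $o(1)$. The same argument gives $\sum_{k_1\le t<k}\beta_t\bar\nu_t\le o(1)T_k$ for $k\le\tau$.

*Step 2: The critic learns the right sign.* We use an elementary fact. Suppose that $x_{k+1}=(1-a_k)x_k+f_k$ with $a_k\in[0,1]$, and that $\sum_J|f_k|\le\omega(1+\sum_Ja_k)$ for all intervals $J$. Then

$$|x_k|\le|x_{k_1}|\exp\Big(-\sum_{k_1\le t<k}a_t\Big)+5\omega.\tag{9}$$

To see this, cut the past into blocks on which $a_t$ sums to between one and two, starting from time $k$ and going backward.

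Apply (9) to $x_k=R-\alpha_k$, with $a_k=\gamma_k$ and $|f_k|\le C\gamma_k\bar\nu_{k+1}$. By (8), $|R-\alpha_k|=o(1)$ before $\tau$.

Next, $|\psi_k|\le C(\varepsilon_k+\nu_k)$, and $\varepsilon_k$ changes by a factor of $1+o(1)$ per step. Hence $|Z_k|\le C(\varepsilon_k+\bar\nu_k)+\zeta\lambda^{k-k_1}$. In the zone, the last feature equals one and cancels from $d_k$. We claim that

$$d_kZ_k=\Delta^2\nu_{k-1}(r^*-r_k)+O(w_k),\tag{10}$$

where

$$w_k=(|R-\alpha_k|+\varepsilon_k)(\varepsilon_k+\nu_k+\bar\nu_k)+\sum_{t=k-2\rho-2}^k\nu_t\bar\nu_t+\zeta\lambda^{k-k_1}.$$

If two of the moves $W_{k-2\rho-2},\dots,W_k$ are nongreedy, then $w_k\ge c$, and (10) holds because all its terms are bounded. Otherwise there are two cases.

- If $\nu_{k-1}=1$, then $W_{k-1}$ left the target and earned zero. Its score is $-\Delta+O(\varepsilon_k)$, and $W_k$ is greedy. Thus $d_k=-R+\Delta r_k+O(|R-\alpha_k|+\varepsilon_k)$ and $Z_k=-\Delta+O(\varepsilon_k+\bar\nu_{k-1}+\zeta\lambda^{k-k_1})$.
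- If $\nu_{k-1}=0$, then $W_{k-1}$ ended at the target, because an isolated nongreedy move is undone by the next move. Thus $d_k=O(|R-\alpha_k|+\varepsilon_k+\nu_k)$.

In both cases (10) follows.

By (8), $\sum_J\gamma_kw_k\le o(1)(1+\Lambda(J))\le o(1)(1+\sum_J\gamma_k\nu_{k-1})$. Apply (9) with $a_k=\Delta^2\gamma_k\nu_{k-1}$, and write $\Lambda_k=\Lambda([k_1,k))$. We obtain

$$|r_k-r^*|\le(K+r^*)e^{-c\Lambda_k}+o(1),\qquad k\le\tau.\tag{11}$$

So the bound on $r_k$ in the definition of $\tau$ is not violated. Moreover, there is a constant $\Lambda^*$ such that $r_k\ge r^*/2$ once $\Lambda_k\ge\Lambda^*$.

*Step 3: The whole vector $\mathbf r_k$ stays bounded.* Before $\tau$ we have $|d_k|\le C$. The traces of the other targets decay geometrically, so the corresponding coordinates of $\mathbf r_k$ are bounded. The trace of the last feature is $(1-\lambda)^{-1}+O(\lambda^{k-k_1})$. It therefore suffices to bound the partial sums of $\gamma_kd_k$. For $k>k_1$, the recursions (3) give

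$$\begin{aligned}
\gamma_kd_k={}&(\alpha_k-\alpha_{k-1})+(\gamma_kr_k\psi_k-\gamma_{k-1}r_{k-1}\psi_{k-1})\\
&+O\big(\gamma_{k-1}-\gamma_k+\gamma_{k-1}^2+\gamma_{k-1}\sigma_{k-1}\big).
\end{aligned}$$

Here we used that $\psi_\theta$ is Lipschitz in $\theta$ and that $|\theta_k-\theta_{k-1}|\le\sigma_{k-1}+C\beta_{k-1}$. The first two terms telescope, and the remainder has a bounded sum. Hence $\|\mathbf r_k\|\le C$ and $c\le\Gamma(\mathbf r_k)\le C$.

*Step 4: The actor cools at the full rate.* Since $\mathbf E[\psi_k|\mathscr F_k]=0$, the last feature contributes no drift. The conditional mean of $y_{k+1}-y_k$ is the team average of

$$\beta_k\Gamma(\mathbf r_k)\,r_k\,\mathbf E[\psi_k^2|\mathscr F_k].$$

The last factor is at most $C\varepsilon_k$, and it is at least $c\varepsilon_k$ at the target. Let $u_k$ be $y_{k_1}$ plus the sum of these conditional means before time $k$. On $\mathscr E$ we have $|y_k-u_k|=o(1)$.

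Let $k_2$ be the first time with $\Lambda_k\ge\Lambda^*$, or $\tau$ if that is earlier. For $k\le k_2$, the condition $\beta_k/\gamma_k\to0$ gives $\sum_{k_1\le t<k}\beta_t\varepsilon_t=o(1)$. Hence $u_k=y_{k_1}+o(1)$ and $T_k\varepsilon_{k_1}=o(1)$ for such $k$.

For $k_2\le k<\tau$, every teammate has $r_k\ge r^*/2$. Then $u_k$ is nondecreasing, and

$$e^{\Delta u_{k+1}}-e^{\Delta u_k}\ge\Delta e^{\Delta u_k}(u_{k+1}-u_k)\ge c\beta_k(1-C\bar\nu_k).$$

Summing and using Step 1, we find for $k_2\le k\le\tau$ that

$$e^{\Delta u_k}\ge\frac{1-o(1)}{\varepsilon_{k_1}}+c(T_k-T_{k_2})-o(1)T_k.$$

Together with $T_{k_2}\varepsilon_{k_1}=o(1)$, this shows that, for a constant $c_1>0$,

$$y_k\ge y_{k_1}-1,\qquad e^{\Delta\theta_k}\ge c_1T_k,\qquad k_1\le k\le\tau.\tag{12}$$

On $\mathscr E$, therefore, $\tau$ can be finite only because an agent leaves its zone while (12) is in force.

*Step 5: Exits are unlikely.* Suppose the agent is at the target at time $k\ge k_1$. Let $\vartheta=\Delta^{-1}\ln(c_1T_k)$, which is large when $\zeta$ is small. For $0\le z\le\rho+1$, put

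$$h(z)=\sum_{j<z}[g(j-1)-g(j+1)],\qquad\Phi(z)=16^{-z}e^{\vartheta h(z)},$$

where the sum starts at $j=0$. The increments of $h$ are at least $\Delta$, and $h(\rho+1)=H\Delta$.

While $\theta\ge\vartheta$, the probability of moving outward from distance $z$ is at most $4e^{-\vartheta(h(z+1)-h(z))}$. Outward moves thus contribute at most $\Phi(z)/4$ to the next expected value of $\Phi$. For $z\ge1$, staying has probability at most $e^{-\vartheta\Delta}\le1/4$, and $\Phi(z-1)\le16e^{-\vartheta\Delta}\Phi(z)\le\Phi(z)/4$.

After the first move, $\Phi$ has mean at most 2. It is then a supermartingale until the agent returns to the target, exits, or has $\theta<\vartheta$. So this excursion ends in an exit under (12) with probability at most

$$2/\Phi(\rho+1)\le CT_k^{-H}.$$

Since the target is a trap, the sum of these bounds over all $k\ge k_1$ and all agents is $o(1)$. Thus $\mathscr E\cap\{\tau=\infty\}$ has probability $1-o(1)$, and (12) holds on it. ■

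We can now prove the theorem. For (a), prescribe paths that bring every agent to its assigned trap by time $k_0=\ell$, and let all agents stay there until a time $k_1$. This has positive probability. At time $k_0$, the critic variables and the spread of the parameters are bounded independently of the initial parameter vector.

For fixed $k_1$, the scores of the moves between $k_0$ and $k_1$ tend to zero as $\theta_{\min}\to\infty$. On these moves $|R_l-\alpha_{k+1}|=(1-\gamma_k)|R_l-\alpha_k|$, so $\sum_k\gamma_k|R_l-\alpha_k|\le C$. Hence $\sum_{k_0\le k<k_1}\gamma_k|d_k|\le C$ once $\theta_{\min}$ is large enough for the given $k_1$. The bounds involving $K$ in Lemma IV.3 therefore hold with $K$ independent of $k_1$.

Take $\zeta$ from the lemma. Next take $k_1\ge1/\zeta$ so large that the initial errors in $\alpha$ and $Z_l$ have decayed below $\zeta/4$. Finally, take $\theta_{\min}$ large. The lemma gives confinement and the lower bound on $\theta_{k,l(i)}^i$, and Lemma III.1 gives the upper bound. The other coordinates change only through averaging within the team, so they converge.

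For (b), note that an agent performs a uniform random walk until it enters a zone. Over any fixed horizon, its subsequent moves are all greedy with probability tending to one as $\theta_{\min}\to\infty$. Given $\eta>0$, we can therefore choose $k_0$ so that, for every fixed $k_1$ and all large $\theta_{\min}$, the following has probability at least $1-\eta$: each agent reaches the target of its first zone by time $k_0$, without leaving that zone, and stays there until $k_1$. The preceding argument applies uniformly to these paths and gives confinement with probability at least $1-2\eta$. ■

## V. Conclusions

In the D-AC algorithm, the actor stepsize determines a cooling schedule and, through it, whether mobile agents keep communicating. The stepsize $1/k$ guarantees consensus for all signals and all bounded critics. For separated targets, permanent teams can form exactly when the series $\sum_kT_k^{-H_l}$ converges at two of them.

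Our results concern connectivity and agreement, and they do not assert that the agreed policy is optimal. We proved splitting only for $\lambda<1$ and for large initial parameters. Splitting from arbitrary initial parameters, consensus at the critical exponent, and the exact exponent for overlapping signals remain open.
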